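# A sharp limit on weak-noise synchrony in highly clustered regular neuron networks: from rings to rook's graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical noisy neurons, each with excitatory couplings to exactly $Z$ others, to leading order in the noise. The neurons are either FitzHugh-Nagumo (FN) units at a stable rest state or one-variable units under a common time-dependent input. For given $N$ and $Z$, Hasegawa's dynamical mean-field approximation (DMA) sees the wiring only through its clustering coefficient. We ask how synchronous a network of prescribed clustering can actually be.

When every neuron has clustering at least $C\ge 1/2$, we prove lower bounds on the on-site and coupled-pair correlations, and hence an upper bound on the synchronization ratio. They are governed by the two numbers $\lambda_\pm=(1\pm\sqrt{2C-1})/2$. Under the same hypothesis, the second adjacency eigenvalue is at least $(\lambda_+-o(1))Z$ as $N/Z\to\infty$. Rectangular rook's graphs attain all these bounds as $Z\to\infty$. We also show that, for large $Z$ and $N/Z$, the DMA can be exact only if the mean clustering tends to $0$ or to the reciprocal of an integer.

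## I. INTRODUCTION

Neurons that share a neighbor are often coupled to each other. This property, clustering, is one of the two marks of a small-world network [1]. Its effect on synchronization is hard to isolate, because rewiring a ring changes the clustering, the path length and the degrees together. Rewiring can help synchronization [2], heterogeneous degrees can hinder it [3], and simulations indicate that clustering hinders it as well [4].

Hasegawa [5] treated noisy FN networks with a DMA that keeps three correlations: on-site, for a coupled pair, and for an uncoupled pair. When all degrees equal $Z$, his equations contain the wiring only through $N$, $Z$ and the clustering coefficient. For his ring this coefficient is $3/4-3/(2Z)$, which is at least $1/2$ for $Z\ge6$. The true correlations depend on walks of every length [6]. This raises a question: among all wirings as clustered as the ring, which is the most synchronous, and how close does it come to the DMA prediction?

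Several earlier results bear on this question. Finitely many spectral moments constrain the eigenvalues [7]. For the adjacency matrix divided by $Z$, the third moment shows that the second eigenvalue is asymptotically at least $C$. The closest work is that of Harangi [8], who determined the possible triangle and square densities of regular graphs. His result gives the lower bound $\sqrt{(3C-1)/2}$ for the largest nontrivial eigenvalue modulus. The Alon-Boppana bound [9] ignores triangles, and its hypergraph version [10] assumes that the graph is built from cliques.

Here we obtain the sharp bound without assuming any clique structure. At $C=3/4$ the two moment bounds are $0.750$ and $0.791$, while the sharp value is $(2+\sqrt2)/4\approx0.854$. The main step is to evaluate a classical copositive quadratic form along a random walk that never closes a triangle in two consecutive steps.

Section II expresses the correlations and their DMA values through one spectral measure. Section III contains the results, and Sec. IV discusses them and their limits. Two appendices treat networks in which only the mean clustering is prescribed.

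## II. REGULAR NETWORKS OF FN NEURONS

### A. Model and weak-noise correlations

A *network* is a finite simple $Z$-regular graph, $Z\geq1$, with adjacency matrix $A$. We put $P=A/Z$. With the normalization of [5], the local and mean clustering coefficients are
$$C_i=(A^3)_{ii}/Z^2,\qquad \bar C=N^{-1}\sum_iC_i .$$
The neurons obey
$$\dot x_{1i}=F(x_{1i})-c\,x_{2i}+J\sum_jA_{ij}G(x_{1j})+I(t)+\xi_i,\qquad \dot x_{2i}=b\,x_{1i}-d\,x_{2i}+e .$$
Here $F$ is the FN cubic, $G$ is an increasing sigmoid and $J>0$. The input $I$ is piecewise continuous, and the $\xi_i$ are independent white noises of intensity $\beta^2$.

Without noise, neurons that start together follow a common trajectory $(\mu_1,\mu_2)$, which depends on the network only through $JZ$. Put $a=F'(\mu_1)$ and $w=JZ\,G'(\mu_1)>0$. All correlations below are those of the linearized equations
$$\delta\dot x_1=(a+wP)\,\delta x_1-c\,\delta x_2+\xi,\qquad \delta\dot x_2=b\,\delta x_1-d\,\delta x_2 .\tag{1}$$
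The voltage covariance matrix is $f(P)$, where $f(x)$ is the variance obtained when $P$ is replaced by a number $x$. We consider two cases.

**(R) FN neurons at rest.** Let $b,c,d>0$, and let $a,w$ be constants satisfying the stability condition $a+w<\min(d,bc/d)$. The stationary covariance equations give
$$f(x)=\frac{\beta^2}{2(d-a-wx)}\left[1+\frac{d}{bc/d-a-wx}\right].$$

**(L) One-variable (Langevin) neurons.** Let $c=0$, with a common deterministic initial state. At any time $t>0$,
$$f(x)=\beta^2\int_0^t\exp\Big(2\int_u^t[a(t')+w(t')x]\,dt'\Big)\,du .$$

In both cases
$$f(x)=\int_0^\infty e^{sx}\,\varphi(ds)\tag{2}$$
for a nonzero positive measure $\varphi$ on $(0,\infty)$, and the integral converges for some $x>1$. For (R), this follows because $1/(p-wx)$ has this form when $p>w$, and the form is preserved by sums and products. Equation (2) is the only property of $f$ that we use.

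The on-site correlation, the coupled-pair correlation and the synchronization ratio of [5] are
$$\gamma=\frac{\operatorname{tr}f(P)}N,\qquad \zeta=\frac{\operatorname{tr}Pf(P)}N,\qquad S=\frac{f(1)/\gamma-1}{N-1}.\tag{3}$$
The last formula uses the fact that the population-averaged voltage has variance $f(1)/N$ on every regular network.

### B. Spectral form of the correlations

Let $1=x_1\ge x_2\ge\dots\ge x_N$ be the eigenvalues of $P$. Define
$$\nu=\frac ZN\sum_nx_n^2\,\delta_{x_n},\qquad M(s)=\int e^{sx}d\nu,\qquad m_k=\int x^kd\nu=\frac{\operatorname{tr}A^{k+2}}{NZ^{k+1}} .$$
Then $\nu$ is a probability measure on $[-1,1]$ with mean $\bar C$. Since $\operatorname{tr}P=0$,
$$Z\zeta=\int h_1\,d\nu,\qquad Z[\gamma-f(0)]=\int h_2\,d\nu,\tag{4}$$
where
$$h_1(x)=\frac{f(x)-f(0)}x,\qquad h_2(x)=\frac{f(x)-f(0)-f'(0)x}{x^2}.$$
By Eq. (2),
$$h_j(x)=\int_0^\infty e^{ux}\psi_j(u)\,du,\tag{5}$$
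with $\psi_1(u)=\varphi((u,\infty))$ and $\psi_2(u)=\int(s-u)_+\varphi(ds)$. Both weights are nonnegative, and both are positive near $u=0$.

### C. What the DMA retains

At this order in the noise, the DMA takes each covariance matrix in the span of the identity, $A$ and the all-ones matrix. It then tests the covariance equations against these three matrices. Equivalently, it replaces multiplication by $P$ with its orthogonal compression to that span, for the inner product $\operatorname{tr}(XY)/N$.

Equation (4) therefore holds for the DMA with a measure $\hat\nu$ in place of $\nu$. This measure is $Zx^2$ times the spectral measure of the compression at the identity matrix, and it has mass $1$ and mean $\bar C$.

For $Z<N-1$, the projection of $P^2$ has entries $1/Z$ on the diagonal, $\bar C/Z$ on coupled pairs, and $(Z-1-Z\bar C)/[Z(N-Z-1)]$ elsewhere. Taking its squared norm gives
$$\operatorname{Var}\hat\nu=\frac1Z+\frac{(Z-1-Z\bar C)^2}{Z(N-Z-1)} .$$
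By the *sparse limit* we mean $Z\to\infty$ and $N/Z\to\infty$ with $JZ$, and hence $f$, fixed. If $\bar C\to C$ in this limit, then $\hat\nu\to\delta_C$ and
$$Z\zeta_{\rm DMA}\to h_1(C).\tag{6}$$

## III. RESULTS

### A. An inequality for open triples

The first lemma concerns the path version of Horn's copositive form [11,12]. It is known, and we include a short proof.

**Lemma 1.** *Every finitely supported sequence $u_n\ge0$, $n\in\mathbb Z$, satisfies*
$$Q(u)=\sum_n\left(u_n^2-2u_nu_{n+1}+2u_nu_{n+2}\right)\ge0 .$$

*Proof.* Lowering both $u_n$ and $u_{n+1}$ by $t$ lowers $Q$ by $2t(u_{n-2}+u_{n+3})$. Take $t=\min(u_n,u_{n+1})$, and repeat until no two consecutive entries are positive. This never increases $Q$, and at the end $Q$ has no negative terms. ∎

The next lemma is the main step.

**Lemma 2.** *For every network and every vector $g$ with nonnegative entries,*
$$\sum_i(1-C_i)\,g_i^2\ \ge\ 2\,g^{T}(P-P^2)\,g .\tag{7}$$

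*Proof.* Call an ordered triple $(i,j,k)$ *open* if $A_{ij}=A_{jk}=1$ and $A_{ik}=0$. The case $k=i$ is allowed. There are $Z^2(1-C_j)$ open triples with middle vertex $j$.

The sum of $g_ig_j-g_ig_k$ over all two-step walks $(i,j,k)$ is $Z^2g^T(P-P^2)g$. The walks with $A_{ik}=1$ contribute zero, as one sees by exchanging $j$ and $k$. Hence (7) is equivalent to
$$\sum_{(i,j,k)\ \rm open}\left(g_j^2-2g_ig_j+2g_ig_k\right)\ge0.\tag{8}$$

A directed edge $(i,j)$ extends to exactly $n_{ij}=Z-(A^2)_{ij}\ge1$ open triples $(i,j,k)$. Because the network is regular, $n_{ij}=n_{ji}$.

Consider the Markov chain on directed edges that moves from $(i,j)$ to $(j,k)$, with $k$ uniform among these extensions. Give $(i,j)$ the weight $n_{ij}$. Each open triple then carries one unit of weight, so $(j,k)$ receives the weight $n_{kj}=n_{jk}$. The weights are therefore stationary. We obtain a stationary sequence of vertices $X_1,X_2,\dots$ in which any three consecutive terms form a uniformly distributed open triple.

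Apply Lemma 1 to $g_{X_1},\dots,g_{X_L}$, padded with zeros. Take expectations, divide by $L$ and let $L\to\infty$. The result is (8), divided by the number of open triples. ∎

### B. Limits on correlation, synchrony and spectral gap

For $1/2\le C\le1$ put
$$\lambda_\pm=\frac{1\pm\sqrt{2C-1}}2,\qquad \nu_*=\lambda_+\delta_{\lambda_+}+\lambda_-\delta_{\lambda_-},\qquad M_*(s)=\int e^{sx}d\nu_* .$$
Then $\lambda_++\lambda_-=1$ and $\lambda_+\lambda_-=(1-C)/2$, and $\nu_*$ has mean $C$. We measure the shortfall of local clustering by
$$\Delta=N^{-1}\sum_i(C-C_i)_+ .$$
Thus $\Delta=0$ when every $C_i\ge C$. This includes every vertex-transitive network with $\bar C=C$.

**Theorem 1.** *Let $1/2\le C\le1$.*

*(i) For every network and every $s\ge0$,*
$$M(s)\ge M_*(s)-\Delta\,(s+s^2/4)\,e^s .\tag{9}$$

*(ii) In cases (R) and (L), every network with $\Delta=0$ satisfies*
$$Z\zeta\ge f(\lambda_+)+f(\lambda_-)-2f(0),\tag{10}$$
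$$Z[\gamma-f(0)]\ge \lambda_+h_2(\lambda_+)+\lambda_-h_2(\lambda_-).\tag{11}$$
*Through Eq. (3), inequality (11) is an upper bound on $S$. For general $\Delta$, both inequalities hold up to an error $B\Delta$, where $B$ depends only on $f$.*

*(iii) Along any sequence of networks with $N/Z\to\infty$ and $\Delta\to0$,*
$$\liminf x_2\ge\lambda_+ .\tag{12}$$

*Proof.* (i) Lemma 2 gives, for $g\ge0$,
$$g^T(P-\lambda_+)(P-\lambda_-)g\ge-\tfrac12\sum_i(C-C_i)_+\,g_i^2 .$$
The matrix $Pe^{sP/2}$ has nonnegative entries. Apply the inequality to each of its columns, sum, and multiply by $Z/N$. Since $(P^2e^{sP})_{ii}\le e^s(P^2)_{ii}=e^s/Z$, we get
$$r(s):=M''(s)-M'(s)+\lambda_+\lambda_-M(s)\ge-\tfrac12\Delta e^s .$$
The function $M_*$ solves the homogeneous equation with $M_*(0)=1$ and $M_*'(0)=C$. Also $M(0)=1$ and $M'(0)=\bar C$. Variation of constants gives
$$M(s)-M_*(s)=(\bar C-C)E(s)+\int_0^sE(s-u)\,r(u)\,du,$$
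where $E(s)=\int_0^se^{\lambda_+u+\lambda_-(s-u)}du$. Now $0\le E(s)\le se^s$ and $\bar C-C\ge-\Delta$, which proves (9).

(ii) Integrate (9) against $\psi_j$ and use Eqs. (4) and (5). The error integral is finite because (2) converges for some $x>1$.

(iii) The eigenvalue $x_1$ contributes mass $Z/N$ to $\nu$, so $M(s)\le(Z/N)e^s+e^{sx_2}$. By (9), $\liminf e^{sx_2}\ge\lambda_+e^{s\lambda_+}$ for each fixed $s>0$. Take logarithms, divide by $s$ and let $s\to\infty$. ∎

### C. The optimal networks

A *rook's graph* places the neurons on an $n_+\times n_-$ array and couples two of them when they share a row or a column.

We need one counting inequality, in the spirit of [8]. Choose three neighbors $u_1,u_2,u_3$ of neuron $i$, independently and uniformly. Define three probabilities:

- $T_i$: all three pairs are coupled.
- $D_i$: exactly the pairs $u_1u_2$ and $u_2u_3$ are coupled.
- $U_i$: no pair is coupled.

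Inclusion-exclusion gives $U_i=1-3C_i+2T_i+3D_i$. Closed four-step walks with both diagonals present number $Z^3\sum_iT_i$. Those with exactly one diagonal number $2Z^3\sum_iD_i$. Therefore
$$m_2\ge\frac1N\sum_i(T_i+2D_i)=\frac{3\bar C-1}2+\frac1{2N}\sum_i(U_i+D_i).\tag{13}$$

**Theorem 2.** *Let $1/2\le C\le1$, and consider case (R) or (L) in the sparse limit.*

*(i) Rook's graphs with $n_\pm\to\infty$ and $n_\pm/(n_++n_-)\to\lambda_\pm$ have $\Delta\to0$, and they attain (10), (11) and (12) in the limit.*

*(ii) Suppose that a sequence with $\Delta\to0$ attains (10) or (11) in the limit. Then $\nu\to\nu_*$. Moreover, for all but $o(N)$ neurons, changing $o(Z^2)$ couplings turns the neighborhood into two disjoint cliques of sizes $(\lambda_\pm+o(1))Z$.*

*Proof.* (i) Here $Z=n_++n_--2$ and $N=n_+n_-$. Each neighborhood consists of two cliques of sizes $n_\pm-1$, so $C_i\to\lambda_+^2+\lambda_-^2=C$. The eigenvalues of $A$ are $Z$, $n_+-2$, $n_--2$ and $-2$, and the middle two have multiplicities $n_--1$ and $n_+-1$. Their contributions to the mass of $\nu$ tend to $\lambda_+$ and $\lambda_-$. Hence $\nu\to\nu_*$ and $x_2\to\lambda_+$.

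(ii) Let $M_\infty$ be the transform of a subsequential limit of $\nu$. By (9), $M_\infty\ge M_*$, and by hypothesis $\int(M_\infty-M_*)\psi_j\,du=0$. So $M_\infty=M_*$ on an interval, and the limit is $\nu_*$.

In particular $\bar C\to C$ and $m_2\to\lambda_+^3+\lambda_-^3=(3C-1)/2$. The first limit, together with $\Delta\to0$, gives $C_i=C+o(1)$ for all but $o(N)$ neurons. The second, together with (13), gives $U_i+D_i=o(1)$ for all but $o(N)$ neurons.

For such a neuron $i$, pick a random neighbor $u$. Split the neighborhood of $i$ into the neurons coupled to $u$ and the rest. The expected fraction of ordered pairs that violate the resulting two-clique pattern is $3D_i+U_i=o(1)$. The two sizes are then fixed by $C_i=C+o(1)$. ∎

### D. When the DMA can be exact

**Proposition 3.** *In case (R) or (L), let $\bar C\to C\in[0,1]$ in the sparse limit. Then $\liminf Z(\zeta-\zeta_{\rm DMA})\ge0$. A sequence with $Z(\zeta-\zeta_{\rm DMA})\to0$ exists if and only if $C\in\{0,1,\tfrac12,\tfrac13,\dots\}$.*

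The obstruction is the large-degree form of Harangi's bound [8]. We derive it from Bollobás's theorem [13], which states that the triangle density of a graphon is at least the piecewise linear function of its edge density through the points $\big(1-\frac1k,\,(1-\frac1k)(1-\frac2k)\big)$, $k\ge1$.

*Proof.* By (5), $h_1$ is strictly convex. Equations (4) and (6) and Jensen's inequality give the first claim. They also show that the error vanishes exactly when $\nu\to\delta_C$.

Apply Bollobás's theorem to the relation "not coupled" on each neighborhood. Its edge density is $1-C_i$ and its triangle density is $U_i$. Since the interpolating function is convex, for every $k\ge1$ we have
$$\frac{3C_i-1+U_i}2\ge\Big(\frac1k+\frac1{k+1}\Big)C_i-\frac1{k(k+1)} .$$
With (13), this gives
$$\operatorname{Var}\nu\ge\Big(\frac1k-\bar C\Big)\Big(\bar C-\frac1{k+1}\Big).$$
So $\nu\to\delta_C$ is impossible when $1/(k+1)<C<1/k$.

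Conversely, take the Cartesian product of $k\ge2$ complete graphs on $n$ vertices. It has $Z=k(n-1)$, and the eigenvalue $n-k$ has multiplicity $k(n-1)^{k-1}$. Thus $\nu\to\delta_{1/k}$ as $n\to\infty$. Letting $k$ grow slowly gives $C=0$, and Theorem 2(i) gives $C=1$. ∎

### E. Networks with prescribed mean clustering

In two ranges, the hypothesis on the individual $C_i$ can be dropped.

**Theorem 4.** *(i) Every network satisfies $m_3\ge(\bar C^2+2\bar C-1)/2$. If $C=\bar C\ge1/2$, then $M(s)\ge M_*(s)$ for $0\le s\le2$.*

*(ii) There is an absolute constant $C_0<1$ such that (12) holds whenever $N/Z\to\infty$ and $\bar C\to C\ge C_0$.*

The proofs are in Appendices A and B. Rook's graphs show that these bounds are asymptotically sharp for $C\ge1/2$. Part (i) extends (10) and (11) to mean clustering in case (L) whenever $\int_0^tw\,dt'\le1$.

## IV. CONCLUSION AND DISCUSSION

For regular excitatory networks at weak noise, in cases (R) and (L), we have shown the following.

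(1) Among networks with local clustering at least $C\ge1/2$, rook's graphs asymptotically minimize $Z\zeta$ and $Z[\gamma-f(0)]$. The second quantity is the only way in which the wiring enters $S$ at given $N$ and $Z$. The same aspect ratio is optimal for every coupling strength, input and time covered by (R) and (L).

(2) Under the same hypothesis, the algebraic connectivity $Z(1-x_2)$ is at most $(\lambda_-+o(1))Z$ as $N/Z\to\infty$, and the constant is sharp.

(3) In the sparse limit, the DMA value of $Z\zeta$ is realized by actual networks only at $C=0$ and $C=1/k$. The ring's value $3/4$ is not among these.

The error in item (3) can be large. For stationary Langevin neurons, $f(x)\propto1/(1-\kappa x)$ with $\kappa=w/|a|<1$. The ratio of the bound (10) to the DMA value (6) tends to $2C$ as $\kappa\to1$. Near the instability, the coupled-pair correlation of every network as clustered as the ring is therefore at least about $3/2$ times the DMA prediction.

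Several questions remain open. We have not determined the optimum for $C<1/2$, except at $C=0$ and $C=1/k$. We conjecture that Theorem 1 holds for mean clustering, but have proved this only in the ranges of Theorem 4. Unequal degrees and inhibitory couplings are not covered. Neither are FN neurons during a spike, for which Eq. (2) need not hold.

## APPENDIX A: PROOF OF THEOREM 4(i)

Call a position in a closed five-step walk *dominant* if its neuron is coupled to the neurons in the other four positions. Share each walk that has a dominant position equally among its dominant positions.

Choose four neighbors of $i$ independently and uniformly. Let $H$ be the graph they induce on the labels $1,2,3,4$, and let $d(H)$ be the number of vertices of degree three in $H$. Rotating a dominant position to the start of the walk gives
$$m_3\ge\frac1N\sum_i\mathbb E\left[\frac{5\cdot\mathbf 1\{1234\text{ is a path in }H\}}{1+d(H)}\right].\tag{A1}$$
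Let $p(H)$ be the number of perfect matchings of $H$, and let $\bar H$ be its complement. Then
$$C_i^2-\tfrac12(1-C_i)^2=\mathbb E\left[\tfrac13p(H)-\tfrac16p(\bar H)\right].\tag{A2}$$
Averaged over relabelings, the two brackets take the following values.

| $H$ | $K_4$ | $K_4$ minus an edge | 4-cycle | triangle with pendant edge | 4-vertex path | all others |
|---|---|---|---|---|---|---|
| (A1) | 1 | 5/6 | 5/3 | 5/12 | 5/12 | 0 |
| (A2) | 1 | 2/3 | 1/2 | 1/3 | 1/6 | $\le0$ |

The cancellation in (A2) for two disjoint edges is the matching count behind the bound on induced 4-cycles in [14]. The first row dominates the second, and the left side of (A2) is convex in $C_i$. Hence $m_3\ge(\bar C^2+2\bar C-1)/2$.

Now let $C=\bar C\ge1/2$. The bound just proved is the third moment of $\nu_*$. By (13), $m_2$ is at least the second moment of $\nu_*$. The masses and means of $\nu$ and $\nu_*$ agree.

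Let $q(x)=\sum_{k=0}^3q_kx^k$ be the Hermite interpolant of $e^{sx}$ with double nodes $\lambda_\pm$. Then $e^{sx}\ge q(x)$ for all real $x$, so it suffices to show $q_2,q_3\ge0$. With $\chi(t)=e^{s[t\lambda_++(1-t)\lambda_-]}$,
$$q_3=s^3\int_0^1t(1-t)\chi\,dt\ge0,\qquad 2q_2+3q_3=q''(1/2)=s^2\int_0^1\chi\,dt .$$
Convexity of $\chi$ gives $\int6t(1-t)\chi\,dt\le\int\chi\,dt$. Hence $2q_2\ge s^2(1-s/2)\int\chi\,dt\ge0$ for $s\le2$. ∎

## APPENDIX B: PROOF OF THEOREM 4(ii)

The symbols introduced here are local to this appendix. Give each vertex mass $1/Z$, and use $|\cdot|$ and $\int$ for this measure. Let $\Gamma(v)$ be the neighborhood of $v$. Then $\delta(u,v)=|\Gamma(u)\setminus\Gamma(v)|$ is a pseudometric, and
$$\varepsilon_v:=1-C_v=\int_{\Gamma(v)}\delta(u,v)\,du .$$

**Claim.** *There is an absolute $y_0\in(0,1/2)$ with the following property. Let $0<y\le y_0$ and $\lambda=1-y$. Suppose that $\int gPg\le\lambda\int g^2$ for all $g\ge0$ with $\int g\le2$ and $\int g^2\ge1/2$. Then the mean of $\varepsilon_v$ is at least $2\lambda y$.*

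The Claim implies the theorem. Indeed, such functions satisfy $\int gPg\le(x_2+16Z/N)\int g^2$. Choose $C_0$ so that $\lambda_-<y_0$ for $C\ge C_0$. If $\liminf x_2<\lambda_+$, the hypothesis holds along a subsequence for some $y\in(\lambda_-,y_0]$. Then $1-C\ge2\lambda y>2\lambda_+\lambda_-=1-C$, a contradiction.

We now prove the Claim. All implied constants are absolute.

**Clusters.** Integrating the triangle inequality over the common neighbors of $u$ and $v$ gives
$$\delta(u,v)[1-\delta(u,v)]\le\varepsilon_u+\varepsilon_v .\tag{B1}$$
Call $v$ *good* if $\varepsilon_v\le2y$. By (B1), two good vertices are at distance at most $8y$ or at least $1-8y$. Choose a maximal set of good *centers* with pairwise distances above $1/2$. For a center $z$, define its cluster and its halo by
$$K=\{u:\delta(u,z)\le\tfrac1{10}\},\qquad H=\{u:\tfrac1{10}<\delta(u,z)<\tfrac35\}.$$
For small $y_0$, the clusters are disjoint, contain all good vertices and meet no halo. A vertex lies in at most two halos, since three would require $6/5-24y\le1$. By (B1), each halo vertex has $\varepsilon_u-2\lambda y\ge0.09-4y$. A vertex outside all clusters and halos has $\varepsilon_u>2y\ge2\lambda y$. It therefore suffices to prove, for each cluster,
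$$\int_K(\varepsilon_v-2\lambda y)\,dv\ge-O(y)\,|H| .\tag{B2}$$

**Notation for one cluster.** For any vertex $u$, put $k_u=|\Gamma(u)\cap K|$. For $v\in K$, put
$$O_v=\Gamma(v)\setminus K,\qquad o_v=|O_v|,\qquad \ell_v=|K\setminus\Gamma(v)|=|K|-1+o_v .$$
Let $\bar o$ and $\bar\ell$ be the averages over $K$. For $u\in O_v$, put $n_{vu}=|O_v\setminus\Gamma(u)|$. Write $\iint$ for integration over $v\in K$ and $u\in O_v$.

Both $\int_{\Gamma(z)}\delta(u,z)\,du$ and $\int_{u\notin\Gamma(z)}[1-\delta(u,z)]\,du$ equal $\varepsilon_z$. Hence $|K\triangle\Gamma(z)|=O(y)$, and it follows that
$$|K|=1+O(y),\qquad \bar o=O(y),\qquad k_u=1-\delta(u,z)+O(y),\qquad \ell_{\max}\le\tfrac1{10}+O(y).$$

**Test function.** Put $\tau=1/(\lambda-\bar o)=1+O(y)$. Take $g=1$ on $K$ and $g_u=\tau k_u$ elsewhere. Then $\int g=1+O(y)$, so the hypothesis applies. Pairs with both vertices outside $K$ contribute at least $\tau^2\iint k_u(o_v-n_{vu})$ to $\int gPg$. Also $\int_{u\notin K}k_u^2=\iint k_u$. The hypothesis therefore gives
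$$|K|(\bar o-y)\ge\iint k_u\left[\tau+\tau^2(o_v-\bar o-n_{vu})\right].\tag{B3}$$

**Counting uncoupled pairs.** Split the uncoupled pairs in $\Gamma(v)$ according to whether two, one or none of their members lie in $K$. This gives
$$\int_K\varepsilon_v\ge|K|\bar\ell\,(|K|-2\ell_{\max})+2\int_Ko_v(1-o_v)-2\iint k_u+\iint n_{vu}.$$
We have $o_v-\bar o=\ell_v-\bar\ell$ and $\bar o(1-\bar o)-\lambda y=(\bar o-y)/\tau$. Using these identities and (B3), we obtain
$$\int_K(\varepsilon_v-2\lambda y)\ge|K|\bar\ell\,(|K|-2\ell_{\max})-2\int_K(\ell_v-\bar\ell)^2+2\tau\iint k_u(\ell_v-\bar\ell)+\iint n_{vu}(1-2\tau k_u).$$
The first three terms sum to at least $|K|\bar\ell\,(|K|-4\ell_{\max}-2\tau\bar o)$, which is nonnegative for small $y_0$.

In the last term, the integrand is nonnegative unless $u\in H$, because otherwise $k_u\le2/5+O(y)$. For each $u\in H$, the integral of $n_{vu}$ over $v$ is at most $|K|\bar o=O(y)$, and $1-2\tau k_u\ge-2$. This proves (B2), and with it the Claim. ∎
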